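# Control Barrier Functions with Two Inputs and Many Outputs: Order-Optimal Actuation for Unicycle Fleets with Dual Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) for systems with dual relative degree are built by tracking a safe virtual input. The definition of these systems, however, allows far more outputs than inputs, and tracking may then be impossible. We determine the cost of safety in a basic example: $N$ unicycles on a unit-speed treadmill that share a speed command $|v|\le T$ and a steering command $|\omega|\le\Omega$. Each has a turning gain in $[-1,1]$ chosen by the designer, starts at the center of a unit disc with an arbitrary heading, and must remain in that disc. No choice of gains or speed suffices if $\Omega\le (N-1)/4$. For $\Omega\ge CN$, the least speed over all gains has order $1+\sqrt{N/\log(2+\Omega/N)}$. The lower bounds hold for arbitrary open-loop inputs. A smooth, globally valid CBF attains the upper bound, even under unknown time-varying drifts of at most unit size. For the evenly spaced gains $j/N$, the steering threshold instead has order $N\log N$.

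## I. Introduction

A control barrier function turns a safety requirement into a pointwise constraint on the input [1]. When the requirement concerns outputs with a valid relative degree, such a function can be obtained from a chain of integrators [2]. Bahati, Cosner, Cohen, Bena and Ames [3] extended this idea to systems with *dual relative degree*, in which a thrust input acts on the outputs and a steering input changes the direction of that action. They subtract from the integrator CBF a Lyapunov function certifying that the thrust tracks a safe virtual input.

Later constructions keep this tracking step. The robust backstepping design of [4] assumes an orientation that aligns the actuation with the virtual input. The hierarchical design of [5] finds such orientations when the shape variables are fully actuated. The obstructions to safety in [6], [7] are qualitative and require a nonzero Euler characteristic. None of these results says whether safety is possible, or at what cost, when there are too few inputs for alignment.

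The question arises because dual relative degree places no upper bound on the number of outputs. If $N$ copies of the treadmill unicycle of [3] receive the same two commands, the resulting system has $2N$ outputs and still has dual relative degree $(1,1)$. Fleets of this kind are studied in microrobotics, where differences in turning rates are known to allow position control and stabilization [8], [9]. We are not aware of earlier matching bounds on the inputs needed to confine them.

We make three contributions. Let
$$\Phi(N,\Omega):=1+\sqrt{\frac{N}{\log(2+\Omega/N)}} .$$

1. With unit drift, unit discs and gains in $[-1,1]$, safety from all headings requires $\Omega>(N-1)/4$ and $T\ge c\,\Phi(N,\Omega)$. The bound on $T$ extends to a class of normalized two-input cascades of every dual relative degree $(r,q)$.
2. For suitable gains, a smooth CBF attains both bounds up to absolute constants. In particular, $T=O(\sqrt N)$ and $\Omega=O(N)$ suffice together. For $\Omega\ge CN$, the order $\Phi$ is also optimal for the thrust of rate-controlled planar quadrotors with shared inputs.
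3. The evenly spaced gains $j/N$ need a steering rate of order exactly $N\log N$, so they lose a logarithmic factor.

The upper bounds are existence results. The optimal gains come from a probabilistic argument, and the CBF comes from a convex optimal control problem.

## II. Technical Background

We identify $\mathbb R^2$ with $\mathbb C$, write $\|z\|=\max_j|z_j|$, and let $\mathbf 1=(1,\dots,1)$. The symbols $c,C$ denote positive absolute constants whose values may change.

### A. Dual Relative Degree

**Definition 1** ([3]). The system $\dot x=f(x)+g_1(x)u_1+g_2(x)u_2$, with $u_i\in\mathbb R^{m_i}$ and output $y$, has *dual relative degree* $(r,q)$ if, at every state, $L_{g_1}L_f^iy=0$ for $i\le r-2$, $L_{g_2}L_f^iy=0$ for $i\le r-1$, and
$$\operatorname{rank}L_{g_1}L_f^{r-1}y=m_1,\qquad \operatorname{rank}L_{g_2}L_f^{q-1}L_{g_1}L_f^{r-1}y=m_2 .$$

The construction of [3] chooses a safe controller $\hat k$ for the integrator chain. Its Lyapunov function certifies decay of the tracking error $e=y^{(r)}-\hat k$.

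### B. Gaussian Inequalities and the Fejér Kernel

We use three facts about Gaussian measure.

**(G1)** *Gaussian correlation inequality* [10]. The standard Gaussian measure of a finite intersection of closed, convex, origin-symmetric sets is at least the product of their measures.

**(G2)** *Slepian's inequality* [11]. Let $X,Y$ be centered Gaussian vectors with $\mathbb EX_i^2=\mathbb EY_i^2$ and $\mathbb EX_iX_j\ge\mathbb EY_iY_j$ for all $i,j$. Then $\mathbb P(\max_i X_i\le1)\ge\mathbb P(\max_i Y_i\le1)$.

**(G3)** A Borel subset of $\mathbb R^n$ with standard Gaussian measure at least $e^{-n/20}$ contains a point with at least $n/10$ coordinates $\ge1/2$.

To see (G3), note that each coordinate is $\ge 1/2$ with probability above $0.3$. By Hoeffding's inequality, the points with fewer than $n/10$ such coordinates have measure at most $e^{-0.08n}$.

The Fejér kernel
$$F_n(s)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)e^{iks}=\frac{\sin^2(ns/2)}{n\sin^2(s/2)}$$
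is nonnegative with mean one, and satisfies
$$F_n(s)\ge \frac{4n}{\pi^2}\quad(|s|\le\pi/n),\qquad s^2F_n(s)\le\frac{\pi^2}{n}\quad(|s|\le\pi).\tag{1}$$

## III. Main Theoretical Contribution

### A. A System with Many Outputs

For $N\ge2$, consider the fleet
$$\dot y_j=d_j+v\,e^{i\theta_j},\qquad \dot\theta_j=\kappa_j\,\omega,\qquad j=1,\dots,N.\tag{2}$$
Here $y_j\in\mathbb C$ is the position of vehicle $j$ relative to the center of its disc, and $\kappa\in[-1,1]^N$ is the vector of turning gains. The safety requirement is $\|y\|\le1$. The *treadmill* is the case $d=\mathbf 1$.

For constant drift and $\kappa\ne0$, the system has dual relative degree $(1,1)$, since $L_{g_1}y=(e^{i\theta_j})_j$ and $L_{g_2}L_{g_1}y=(i\kappa_je^{i\theta_j})_j$ never vanish.

We prove lower bounds for a weak notion of safety and upper bounds for a strong one.

**Definition 2.** The triple $(\kappa,T,\Omega)$ is *viable* if, on the treadmill, for $y(0)=0$ and every $\theta(0)$, some measurable inputs with $|v|\le T$ and $|\omega|\le\Omega$ keep $\|y(t)\|\le1$ for all $t\ge0$.

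**Definition 3.** Let $0<\delta<1$ and let $\mathcal U\subset\mathbb R^2$ be a compact box. A $C^\infty$ function $h(y,\theta)$ is a *$\delta$-tight robust CBF with inputs in $\mathcal U$* if
$$\{\|y\|\le1-\delta\}\subset\{h\ge0\}\subset\{\|y\|\le1\},$$
and at every state some $(v,\omega)\in\mathcal U$ gives $\dot h>-4h$ simultaneously for all $\|d\|\le1$.

This inequality is open in the state and affine in the input. A partition of unity therefore yields a smooth feedback with values in $\mathcal U$ that satisfies it everywhere. That feedback keeps $\{h\ge0\}$ invariant under every measurable drift with $\|d(t)\|\le1$. In particular, such a CBF with $\mathcal U\subset[-T,T]\times[-\Omega,\Omega]$ implies viability.

For a disc, the virtual controller used in [3] is $\hat k(y)=-\rho y$ with $\rho>0$. The fleet almost never tracks it, even with unlimited inputs.

**Proposition 1.** *On the treadmill with $\kappa\neq0$, the initial headings from which some locally bounded inputs make $e=\dot y+\rho y$ tend to zero form a null set.*

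*Proof.* If $e\to0$, then $y\to0$, so $1+ve^{i\theta_j}\to0$ and $\sin\theta_j\to0$ for each $j$. The continuous real lift of $\theta_j$ then converges to a multiple of $\pi$. Since $\theta(t)-\theta(0)\in\mathbb R\kappa$, we get $\theta(0)\in\pi\mathbb Z^N+\mathbb R\kappa$. This set is null for $N\ge2$. ∎

### B. Lower Bounds

The thrust bound does not depend on the geometry of the unicycle. Consider the cascade with real outputs
$$y_j^{(r)}=d_j+v\,\beta_j(s),\qquad s^{(q)}=\omega,\qquad j=1,\dots,N,\tag{3}$$
where the $\beta_j$ are smooth with $|\beta_j|\le1$ and $|\beta_j'|\le1$. It has dual relative degree $(r,q)$ whenever the vectors $\beta(s)$ and $\beta'(s)$ never vanish.

**Theorem 1.** *For all $r,q\ge1$ there is $c_{r,q}>0$ with the following property. For every such $\beta$ and every $\Omega\ge0$, there is a constant drift $d\in\{\pm1\}^N$ such that inputs with $|v|\le T$ and $|\omega|\le\Omega$ can maintain $\|y\|\le1$ from the zero initial state only if $T\ge c_{r,q}\Phi(N,\Omega)$.*

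*Proof.* Choose $t_0$ with $t_0^r/r!=2$. Up to time $t_0$ we have $|s|\le S:=\Omega t_0^q/q!$. Cover $[-S,S]$ by $m=\lfloor2S\rfloor+1$ intervals of unit length. We seek a large vector $a\in\mathbb R^N$ for which $\psi_a=\sum_ja_j\beta_j$ is small on all of them.

Let $G$ be a standard Gaussian vector. On one such interval $I$, with left endpoint $s_I$,
$$X_I:=\sup_I|\psi_G|\le|\psi_G(s_I)|+\int_I|\psi_G'|.$$
Half of the right side is an average of absolute values of centered Gaussians with variance at most $N$. Jensen's inequality gives $\mathbb E\exp(X_I^2/(16N))\le\sqrt2$. Set
$$p=\frac{N}{100(N+m)},\qquad u=4\sqrt{N\log(\sqrt2/p)}.$$
Then $\mathbb P(X_I>u)\le p$. By (G1), all $m$ bounds $X_I\le u$ hold with probability at least $(1-p)^m\ge e^{-2pm}\ge e^{-N/50}$. By (G3), there is an $a$ with
$$\sum_j|a_j|\ge N/20,\qquad \sup_{[-S,S]}|\psi_a|\le u.$$

Choose $d_j\in\{\pm1\}$ with $a_jd_j=|a_j|$. Integrating (3) $r$ times along a safe trajectory gives
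$$\sum_j|a_j|\ \ge\ \sum_ja_jy_j(t_0)\ \ge\ 2\sum_j|a_j|-2Tu.$$
Hence $T\ge N/(40u)$. Also $1\ge|y_1(t_0)|\ge2-2T$, so $T\ge1/2$. Finally, $\log(\sqrt2/p)$ is at most $\log(2+\Omega/N)$ times a constant depending only on $r,q$. ∎

**Remark 1.** The selection of $a$ follows the discrepancy arguments of Spencer [12] and Gluskin [13].

**Theorem 2.** *If $(\kappa,T,\Omega)$ is viable for (2), then $\Omega>(N-1)/4$ and $T\ge c\,\Phi(N,\Omega)$.*

*Proof.* Let $s(t)=\int_0^t\omega$. Apply Theorem 1 with $r=q=1$ and $\beta_j(s)=\cos(\kappa_js)$, and call the resulting signs $\epsilon_j$. Choose headings with $e^{i\theta_j(0)}=\epsilon_j$. Then $\epsilon_j\operatorname{Re}y_j$ has derivative $\epsilon_j+v\beta_j(s)$, which proves the bound on $T$.

For the bound on $\Omega$, pick $j\ne k$ with $|\kappa_j-\kappa_k|\le2/(N-1)$. Start these vehicles with headings $0$ and $\pi$. Put $x=(\kappa_j-\kappa_k)s$ and $\zeta=y_j+e^{ix}y_k$. Since $e^{ix}e^{i\theta_k}=-e^{i\theta_j}$, the speed cancels:
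$$\dot\zeta=1+e^{ix}+i\dot x\,e^{ix}y_k .$$
If $\Omega\le(N-1)/4$, then $|\dot x|\le1/2$. Along a safe trajectory,
$$\operatorname{Re}\zeta(2)\ge\int_0^2\Big(\frac12+\cos\frac t2\Big)dt=1+2\sin1>2.$$
This contradicts $|\zeta|\le2$. ∎

### C. CBF Synthesis without Tracking

Suppose the gains are proportional to distinct positive integers. Over one steering cycle, each vehicle is then displaced by a different Fourier coefficient of the speed signal. Safety also requires control of the displacement *during* the cycle, which motivates the following definition.

**Definition 4.** Let $B\ge1$ and $M>0$. A finite set $\Lambda$ of positive integers is *$(B,M)$-interpolating* if there is $R<\infty$ such that, for every $\alpha\in\mathbb C^\Lambda$ with $\|\alpha\|\le1$, some continuous $w:[0,2\pi]\to[-R,R]$ satisfies
$$\int_0^{2\pi}we^{-iks}ds=\alpha_k,\qquad\Big|\int_0^twe^{-iks}ds\Big|\le B,\qquad\int_0^{2\pi}|w|\,ds\le M\tag{4}$$
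for all $k\in\Lambda$ and $t\in[0,2\pi]$. It is *positively* interpolating if $w$ can always be taken nonnegative.

**Theorem 3.** *Let $\{k_1,\dots,k_N\}$ be a $(B,M)$-interpolating set of $N$ integers. Let $H\ge\max_jk_j$ and $\kappa_j=k_j/H$. For every $\delta\in(0,1)$, system (2) has a $\delta$-tight robust CBF with inputs*
$$|v|\le CM/\delta,\qquad 0\le\omega\le CBH/\delta .$$
*If the set is positively interpolating, one may also require $v\ge0$.*

*Proof.* In the body coordinates $z_j=e^{-i\theta_j}y_j$,
$$\dot z=\frac\omega HAz+v\mathbf 1+\tilde d,\qquad A=\operatorname{diag}(-ik_j),\qquad\|\tilde d\|\le1.\tag{5}$$
Set $\eta=\delta/10$, $\varepsilon=\eta/B$ and $\lambda=\varepsilon/(4\pi)$. Let $\mathcal W=[0,\infty)$ in the positive case and $\mathcal W=\mathbb R$ otherwise.

*Step 1: a convex value function.* For a bounded measurable $w:[0,\infty)\to\mathcal W$, let $z(s)$ solve $z'=Az+w\mathbf 1$ with $z(0)=z$. Define
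$$J(z,w)=\operatorname*{ess\,sup}_{s\ge0}e^{\lambda s}\max\Big\{\|z(s)\|,\frac{|w(s)|}R\Big\}+\frac\eta M\int_0^\infty e^{\lambda s}|w|\,ds,$$
and $W(z)=\inf_wJ(z,w)$. The function $W$ is convex and positively homogeneous, because $J$ is jointly so. We claim that
$$\|z\|\le W(z)\le(1+5\eta)\|z\|.\tag{6}$$

The left inequality is immediate. For the right one, take $\|z\|=1$ and let $w_*$ satisfy (4) with $\alpha_{k_j}=-\bar z_j$. On $[2\pi m,2\pi(m+1))$, use $w(s)=\varepsilon(1-\varepsilon)^mw_*(s-2\pi m)$. Since
$$z_j(s)=e^{-ik_js}\Big(z_j+\int_0^swe^{ik_j\tau}d\tau\Big),$$
we get $z(2\pi m)=(1-\varepsilon)^mz$, and $\|z(s)\|\le(1+\eta)(1-\varepsilon)^m$ on the $m$th interval. On that interval $e^{\lambda s}(1-\varepsilon)^m\le e^{\varepsilon(1-m)/2}$. Therefore
$$J\le e^{\varepsilon/2}(1+\eta)+\frac{\eta\,\varepsilon e^{\varepsilon/2}}{1-e^{-\varepsilon/2}}\le e^{\eta/2}(1+\eta)+2\eta e^\eta\le1+5\eta,$$
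using $\varepsilon\le\eta\le1/10$. This proves (6). By subadditivity, $W$ is $\frac32$-Lipschitz in $\|\cdot\|$.

*Step 2: a descent direction.* The infimum defining $W$ is attained. Indeed, a minimizing sequence is bounded in $L^\infty$. Along a weak-* convergent subsequence the trajectories converge pointwise, and both terms of $J$ are lower semicontinuous.

Let $W(z)=1$ and let $w$ be a minimizer. Its tail is admissible from $z(s)$, so
$$e^{\lambda s}W(z(s))+\frac\eta M\int_0^s|w|\le1.$$
Choose a sequence $s\downarrow0$ along which $s^{-1}\int_0^sw$ converges to some $w_0\in\mathcal W$. Along it, $z(s)=z+s(Az+w_0\mathbf 1)+o(s)$. The directional derivative of $W$ thus satisfies
$$W'(z;Az+w_0\mathbf 1)\le-\lambda-\eta|w_0|/M .$$
With $\sigma=(\lambda+\eta|w_0|/M)^{-1}$ and $\nu=\sigma w_0\in\mathcal W$, this becomes
$$W'(z;\sigma Az+\nu\mathbf 1)\le-1,\qquad0<\sigma\le1/\lambda,\qquad|\nu|\le M/\eta.\tag{7}$$

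*Step 3: smoothing.* The directional derivative of a finite convex function is jointly upper semicontinuous [14, Cor. 24.5.1]. By compactness of $\{W=1\}$, there is $\varrho>0$ such that every $z$ in this set has a pair $(\sigma,\nu)$, with $\nu\in\mathcal W$ and the size bounds in (7), for which
$$W'(\tilde z;\sigma Az+\nu\mathbf 1)\le-\tfrac12\tag{8}$$
whenever $\|\tilde z-z\|\le2\varrho$.

If $W(z)\ge1/2$, apply this at $z/W(z)$ and divide $\sigma$ by $W(z)$. By homogeneity, (8) then holds for $\|\tilde z-z\|\le\varrho$, with $0<\sigma\le2/\lambda$ and $|\nu|\le M/\eta$.

Let $\widehat W$ be the convolution of $W$ with a smooth, even probability density supported in $\{\|z\|\le\min(\varrho,\eta/2)\}$. Then $\widehat W$ is smooth and $\frac32$-Lipschitz, and $W\le\widehat W\le W+\eta$. Averaging (8) gives
$$D\widehat W(z)(\sigma Az+\nu\mathbf 1)\le-\tfrac12\qquad\text{when }W(z)\ge\tfrac12 .$$

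*Step 4: the barrier.* Define $h=1-\exp(\widehat W(z)-1)$. The inclusions in Definition 3 follow from (6), since $\|z\|=\|y\|$ and $(1+5\eta)(1-\delta)+\eta\le1$.

If $W(z)\ge1/2$, take $v=12\nu$ and $\omega=12H\sigma$. By (5), $\frac d{dt}\widehat W\le-6+\frac32<-4$. Hence $\dot h\ge4(1-h)>-4h$. These inputs satisfy $|v|\le12M/\eta$ and $0\le\omega\le96\pi BH/\eta$.

If $W(z)<1/2$, take $v=\omega=0$. Here $\widehat W\le0.6$, so $h>0.3$ and $\dot h\ge-\frac32(1-h)>-1.05>-4h$. ∎

**Remark 2.** Convex gauges are standard certificates of invariance [15], and the smoothing step is of the kind used for control Lyapunov functions in [16]. The rescaling in (7) steers slowly where $w$ is large. This is why the speed bound involves only the integral $M$, and not the peak $R$.

It remains to find good frequencies. The next lemma is proved in the Appendix.

**Lemma 1.** *For all integers $n,L\ge1$, there is a positively $(C,C\sqrt n)$-interpolating set of $nL$ integers in $[1,\,20\cdot4^Ln]$.*

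**Theorem 4.** *Let $\delta\in(0,1)$ and $\Omega\ge CN/\delta$. There are gains $\kappa\in(0,1]^N$ for which (2) has a $\delta$-tight robust CBF with inputs*
$$0\le v\le \frac C\delta\,\Phi(N,\delta\Omega),\qquad0\le\omega\le\Omega .$$

*Proof.* For $1\le L\le N$, apply Lemma 1 with $n=\lceil N/L\rceil$ and keep any $N$ of the frequencies. Theorem 3 gives a CBF with
$$0\le v\le C_0\sqrt{N/L}/\delta,\qquad 0\le\omega\le C_04^LN/\delta,$$
where $C_0$ is absolute. Take $C\ge4C_0$, and let $L\le N$ be the largest integer with $C_04^LN\le\delta\Omega$. If $L=N$, the speed bound is $C_0/\delta$. Otherwise $\delta\Omega/N<C_04^{L+1}$, so $L\ge c\log(2+\delta\Omega/N)$. Both cases give the stated bound. ∎

Combining Theorem 2 with Theorem 4 at $\delta=1/2$ determines the optimal speed.

**Corollary 1 (Optimal Actuation).** *Let $T^*(N,\Omega)$ be the infimum of $T$ over all viable triples $(\kappa,T,\Omega)$ with $\kappa\in[-1,1]^N$. Then $T^*=\infty$ for $\Omega\le(N-1)/4$, and*
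$$c\,\Phi(N,\Omega)\le T^*(N,\Omega)\le C\,\Phi(N,\Omega)\qquad\text{for }\Omega\ge CN .$$

In particular, a speed bound independent of $N$ is attainable, but only with a steering rate exponential in $N$.

## IV. Case Study: Evenly Spaced Gains

The steering bound in Theorem 2 comes from the two closest gains, which suggests spacing the gains evenly. That design is not order-optimal.

**Theorem 5.** *Let $\kappa_j=j/N$. If $(\kappa,T,\Omega)$ is viable for some $T$, then*
$$\Omega\ge N\Big(\frac12\log\frac N2-1\Big).$$
*Conversely, for every $\delta\in(0,1)$ there is a $\delta$-tight robust CBF with $|v|\le C\sqrt N/\delta$ and $0\le\omega\le CN\log N/\delta$.*

*Proof.* Let $n=\lfloor\sqrt{N/2}\rfloor$ and $s(t)=N^{-1}\int_0^t\omega$. Select $n$ disjoint groups of $2n-1$ consecutive vehicles, indexed by $\ell=0,\dots,n-1$.

Relabel the vehicles of group $\ell$ by $k$, with $|k|<n$, and put $x_\ell=s-2\pi\ell/n$. Choose the initial headings so that
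$$e^{i\theta_k}=\operatorname{sgn}(k)\,e^{ikx_\ell}e^{i\theta_0}\qquad(k\ne0).$$
This identity persists under every steering input. With sums over $0<|k|<n$, define
$$a_k=\frac1{|k|}-\frac1n,\qquad S=\sum a_k,\qquad f(x)=\sum a_k\operatorname{sgn}(k)e^{ikx}.$$
The function $f$ is purely imaginary, and $f'=i(F_n-1)$.

The speed cancels from the derivative of $\zeta_\ell=\sum a_ky_k-f(x_\ell)y_0$:
$$\dot\zeta_\ell=S-f(x_\ell)-f'(x_\ell)\,\dot s\,y_0 .$$
Along a safe trajectory, $\zeta_\ell$ is bounded and
$$\operatorname{Re}\dot\zeta_\ell\ge S-\frac\Omega N\big(F_n(x_\ell)+1\big).$$

For every $s$ we have $\frac1n\sum_\ell F_n(s-2\pi\ell/n)=1$. The average of the $\operatorname{Re}\zeta_\ell$ therefore grows at rate at least $S-2\Omega/N$. Boundedness forces
$$\frac\Omega N\ge\frac S2=\sum_{k=1}^n\frac1k-1\ge\log(n+1)-1\ge\frac12\log\frac N2-1 .$$

For the converse, take $w=\frac1\pi\operatorname{Re}\sum_{k=1}^N\alpha_ke^{iks}$. It satisfies (4) with $M=\sqrt{2N}$ by Parseval's identity, and with $B=C\log N$ by termwise integration. Apply Theorem 3 with $H=N$. ∎

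## V. Case Study: Planar Quadrotors

Consider $N$ planar quadrotors that share their thrust and angular rate commands:
$$\ddot y_j=1+v\,e^{i\theta_j},\qquad\dot\theta_j=\kappa_j\omega.\tag{9}$$
The real axis points along gravity, and $v$ is the thrust-to-weight ratio. For $\kappa\neq0$, the dual relative degree is $(2,1)$.

**Corollary 2.** *Let $\Omega\ge CN$. Consider keeping $\|y\|\le1$ in (9), from $y=\dot y=0$ and all initial attitudes, with $|v|\le T$ and $|\omega|\le\Omega$. The infimum of $T$ over gains in $[-1,1]^N$ lies between $c\,\Phi(N,\Omega)$ and $C\,\Phi(N,\Omega)$. A smooth static feedback with $v\ge0$ attains the upper bound.*

*Proof.* The lower bound follows from Theorem 1 with $(r,q)=(2,1)$, using the same choice of headings as in the first part of Theorem 2.

For the upper bound, let $k(y,\theta)$ be a smooth safe feedback from Theorem 4, with $\delta=1/2$ and steering bound $\Omega/4$. As in exponential CBFs [17], put $\xi=y+\dot y$. Then
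$$\dot\xi_j=(1+\dot y_j)+ve^{i\theta_j}.$$
Apply the input $4k(\xi,\theta)$. While $\|\mathbf 1+\dot y\|\le4$, the pair $(\xi,\theta)$ is a closed-loop trajectory of (2) with admissible drift, run four times faster. Hence $\|\xi\|\le1$.

The equation $\dot y=\xi-y$ then gives $\|y\|\le1$ and $\|\dot y\|\le2$. Thus $\|\mathbf 1+\dot y\|\le3$, and the value $4$ is never reached. The thrust is at most $C\,\Phi(N,\Omega/8)$, which is $O(\Phi(N,\Omega))$. ∎

## VI. Conclusion

For unicycle fleets with shared inputs, smooth robust CBFs exist for any number of outputs, although the linear virtual controller of [3] can almost never be tracked. With suitable gains, these CBFs need only a constant multiple of the speed and steering rate that an open-loop planner with known drift must use. We have not optimized the constants or the dependence on $\delta$. For dual relative degrees other than $(1,1)$ and $(2,1)$, we have proved only the lower bound of Theorem 1.

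## Appendix

We first construct one block of frequencies, leaving nine tenths of the coefficients free to reduce the peaks. Reserving coefficients for this purpose is known in communications as tone reservation; see [20]. The principle that a large convex body has a coordinate projection containing a cube is also known [18], [19], and we prove the version we need. We then combine blocks by a Riesz product, the classical device for lacunary interpolation [21].

**Lemma 2.** *Let $P=10n$, and write $g_a(s)=\sum_{k=1}^Pa_ke^{iks}$ for $a\in\mathbb C^P$. There is a set $\Lambda_0\subset\{1,\dots,P\}$ of size $n$ such that every $\alpha\in\mathbb C^{\Lambda_0}$ with $\|\alpha\|\le1$ extends to an $a\in\mathbb C^P$ with*
$$\sup_s|g_a(s)|\le C_1\sqrt P,\qquad\max_{1\le k\le P}\ \sup_{0\le t\le2\pi}\Big|\int_0^tg_ae^{-iks}ds\Big|\le C_1.\tag{10}$$
*The constant $C_1$ is absolute.*

*Proof.* Let $K$ be the set of $a$ satisfying (10) with $C_1/2$ in place of $C_1$. It is a compact, convex, symmetric neighborhood of $0$. Let $G\in\mathbb C^P$ have independent standard Gaussian real and imaginary parts. We first bound $\mathbb P(G\in K)$ from below.

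Divide $[0,2\pi]$ into $P$ equal intervals. On each such interval $I$, with left endpoint $s_I$,
$$\mathbb E\sup_I|g_G|\le\mathbb E|g_G(s_I)|+\int_I\mathbb E|g_G'|\le(1+2\pi)\sqrt{2P}.$$

Next fix $k$ and let $Z(t)=\int_0^tg_Ge^{-iks}ds$. Bessel's inequality gives $\mathbb E|Z(t)-Z(t')|^2\le4\pi|t-t'|$. The increments are Gaussian, so $\mathbb E|Z(t)-Z(t')|^4\le C|t-t'|^2$. The largest of the $2^m$ dyadic increments at level $m$ therefore has expectation at most $C2^{-m/4}$. Summing over $m$ gives $\mathbb E\sup_t|Z(t)|\le C$.

For large enough $C_1$, Markov's inequality now exhibits $K$ as an intersection of $2P$ closed symmetric convex sets, each of measure at least $0.99$. By (G1),
$$\mathbb P(G\in K)\ge0.99^{2P}\ge e^{-P/20}.$$

Let $K^\circ=\{b:\operatorname{Re}\langle a,b\rangle\le1\text{ for all }a\in K\}$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^P$. For $b\in K^\circ$, define
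$$X_b=\sum_k\xi_k|b_k|,\qquad Y_b=\operatorname{Re}\langle G,b\rangle .$$
These have equal variances, and
$$\mathbb EX_bX_{b'}=\sum_k|b_k||b_k'|\ge\operatorname{Re}\langle b,b'\rangle=\mathbb EY_bY_{b'} .$$
Apply (G2) to increasing finite sets with dense union in $K^\circ$. This gives
$$\mathbb P\Big(\sup_{b\in K^\circ}X_b\le1\Big)\ge\mathbb P(G\in K)\ge e^{-P/20}.$$
By (G3), there are $x\in\mathbb R^P$ and a set $\Lambda_0$ of size $n$ such that $x_k\ge1/2$ on $\Lambda_0$, and $\sum_kx_k|b_k|\le1$ for all $b\in K^\circ$.

Suppose $\|\alpha\|\le1$ and $\alpha/2$ lies outside the projection of $K$ onto $\mathbb C^{\Lambda_0}$. Separation gives a $b\in K^\circ$ supported on $\Lambda_0$ with
$$1<\operatorname{Re}\langle\alpha/2,b\rangle\le\tfrac12\sum_k|b_k|\le\sum_kx_k|b_k|\le1,$$
a contradiction. Hence $\alpha$ extends to a point of $2K$, which is (10). ∎

*Proof of Lemma 1.* Take $P$ and $\Lambda_0$ from Lemma 2. Put $P_\ell=4^\ell P$ and
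$$\Lambda=\bigcup_{\ell=1}^L(P_\ell+\Lambda_0).$$
This set has $nL$ elements, all at most $20\cdot4^Ln$.

Given $\alpha\in\mathbb C^\Lambda$ with $\|\alpha\|\le1$, let $g_\ell$ be the polynomial that Lemma 2 assigns to the data $(\alpha_{P_\ell+k}/(2\pi))_{k\in\Lambda_0}$. Define
$$f_\ell=g_\ell e^{iP_\ell s},\qquad\mu=2C_1\sqrt P,\qquad w=\mu\prod_{\ell=1}^L\Big(1+\frac{f_\ell+\bar f_\ell}\mu\Big).$$
Each factor lies in $[0,2]$, so $0\le w\le R:=2^L\mu$.

*The spectrum.* The frequencies of $f_\ell$ lie in $[P_\ell,\frac54P_\ell]$, and $\sum_{\ell<m}\frac54P_\ell\le\frac5{12}P_m$. Expand the product. A nonconstant term with largest index $m$ has frequencies of absolute value in $[\frac7{12}P_m,\frac53P_m]$, with sign determined by its factor of index $m$. All these absolute values are at least $7P/3$. Thus $w$ has mean $\mu$ and no other frequency in $(-P,P)$. In particular, $\int_0^{2\pi}|w|=2\pi\mu\le C\sqrt n$.

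Fix $k\in P_\ell+\Lambda_0$. Every frequency $k'$ of every term other than $f_\ell$ itself satisfies $|k'-k|\ge P$, by the following cases.

- If the largest index exceeds $\ell$, then $|k'|\ge\frac73P_\ell$.
- If the term is constant, has largest index below $\ell$, or has top factor $\bar f_\ell$, then $k'\le\frac5{12}P_\ell$.
- If it has top factor $f_\ell$ and at least one lower factor, then $|k'-k|\ge\frac73P-P$.

Hence $\psi=(w-f_\ell)e^{-iks}$ has no frequency in $(-P,P)$. It follows that $\int_0^{2\pi}we^{-iks}ds=\alpha_k$.

*The partial integrals.* Those of $f_\ell e^{-iks}$ are at most $C_1$ by (10), so it suffices to bound those of $\psi$.

With normalized convolution, $F_P*w=\mu$ and $F_P*\psi=0$. Since $w\ge0$, the first identity and (1) give $\int_Iw\le C\mu/P$ for every interval $I$ of length at most $2\pi/P$. As $|f_\ell|\le\mu/2$, every interval $I$ satisfies
$$\int_I|\psi|\le C\mu\,(|I|+1/P).$$

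The second identity gives
$$\int_0^t\psi=\frac1{2\pi}\int_{-\pi}^\pi F_P(u)\Big(\int_{t-u}^t\psi-\int_{-u}^0\psi\Big)du .$$
By the Cauchy–Schwarz inequality and (1), $\frac1{2\pi}\int_{-\pi}^\pi|u|F_P(u)\,du\le\pi/\sqrt P$. Therefore $|\int_0^t\psi|\le C\mu/\sqrt P\le C$, uniformly in $t$, $n$ and $L$. This establishes (4). ∎
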